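# On the Worst-Case Residual and the Optimal Parameter of the Alternative SOR-like Iteration Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SOR-like and alternative SOR-like (ASOR-like) methods for the absolute value equation $Ax-|x|=b$ are stopped by a residual test. We ask which relaxation parameter $\omega$ minimizes the Euclidean residual after $k$ steps, divided by $\|A(x^0-x^*)\|$, in the worst case over all solvable equations with $\|A^{-1}\|\le\nu\le1$ and all starting vectors $x^0$. For $\nu,\omega\in(0,1]$ bounded away from zero, we determine this worst case up to a factor $1+O(k^{-1/3})$. For $\nu$ bounded away from zero, the asymptotically optimal parameter is a root of an explicit cubic. At $\nu=1$ it equals $\sqrt3-1$. For fixed $\nu<1$ it is $1-\nu^2/(2k(1-\nu^2))+o(1/k)$, and it lowers the Picard value $(1+\nu)\nu^k$ to $(1+o(1))\sqrt{1-\nu^2}\,\nu^k$. For the ASOR-like method, $\omega=1$ is not optimal in this sense for any $k\ge1$.

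**Keywords:** absolute value equations; SOR-like method; worst-case residual; optimal parameter

**MSC:** 65F10; 65H10; 47H09

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, consider the absolute value equation (AVE)
$$Ax-|x|-b=0,\tag{1}$$
where $|x|$ is taken componentwise. It is closely related to the linear complementarity problem, and it has a unique solution whenever $\|A^{-1}\|<1$ [1]. Ke and Ma [2] and Zhang, Yu and Yuan [3] obtained the following methods from two different block formulations of (1). We start each method on the constraint that defines its auxiliary vector. This includes the usual zero start.

**Algorithm 1** ([2], the SOR-like method). Given $x^0$ and $y^0=|x^0|$, compute
$$x^{k+1}=(1-\omega)x^k+\omega A^{-1}(y^k+b),\qquad y^{k+1}=(1-\omega)y^k+\omega|x^{k+1}|.$$

**Algorithm 2** ([3], the ASOR-like method). Given $x^0$ and $y^0=x^0$, compute
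$$y^{k+1}=(1-\omega)y^k+\omega A^{-1}(|x^k|+b),\qquad x^{k+1}=(1-\omega)x^k+\omega y^{k+1}.$$

Several different parameters have been called optimal. Guo et al. [4] obtained a value above one from an iteration matrix with fixed signs. Chen et al. [5] minimized the norm of a $2\times2$ comparison matrix. The two parameters proposed in [3] tend to $2-\sqrt2$ and $(\sqrt5-1)/2$ as $\|A^{-1}\|\to1$. More recently, Liu et al. [6] minimized the spectral radius of the comparison matrix and found $\omega=1$, for which both methods reduce to the Picard iteration. Nevertheless, the experimentally best parameters in [3] lie between $0.91$ and $1$. One test in [6] takes 18 steps with $\omega=0.929$ and 33 steps with $\omega=1$.

These analyses concern the error, whereas the computations stop when
$$\mathrm{RES}(x^k)=\|Ax^k-|x^k|-b\|$$
is small. We therefore study, for either algorithm and $0<\nu\le1$, the quantity
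$$W_k(\nu,\omega)=\sup\frac{\mathrm{RES}(x^k)}{\|A(x^0-x^*)\|}.\tag{2}$$
The supremum is over all $n$, all $A$ with $\|A^{-1}\|\le\nu$, all $b$ for which (1) has a solution $x^*$, and all $x^0\ne x^*$. We write $W_k^S$ and $W_k^A$ to distinguish Algorithms 1 and 2.

In this paper we find the asymptotic value of $W_k$, uniformly for $\nu,\omega\in(0,1]$ bounded away from zero (Theorem 3). For $\nu$ bounded away from zero, we deduce that the root $\omega^*\in[\sqrt3-1,1)$ of
$$(2-\omega)(\omega^2+2\omega-2)=2h\,\omega(1-\omega),\qquad h=k(\nu^{-2}-1),\tag{3}$$
is asymptotically optimal among all $\omega>0$ (Theorem 5). Theorems 2 and 4 give statements about Algorithm 2 that hold for every $k$.

The closest sharp results known to us concern one-step iterations of nonexpansive maps. They are due to Lieder [7] for the Krasnosel'skiĭ–Mann iteration and to Gu and Yang [8] for the proximal point method. Lemma 4 below extends their type of estimate to contractions, with weights modelled on those of [8]. Our extremal examples are rotations, as in those works. Algorithms 1 and 2 are two-step schemes of heavy-ball type, whose convergence for nonexpansive maps is studied in [9]. The main new tool is a norm in which they become averaged one-step iterations without loss in the leading constant. Optimality here always refers to the choice of $\omega$; anchored iterations outside this family attain smaller worst-case residuals [10].

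Section 2 contains notation and elementary lower bounds. Section 3 estimates $W_k$, and Section 4 optimizes the parameter. Section 5 gives numerical illustrations, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $a=1-\omega$. Put
$$u^k=A(x^k-x^*),\qquad S(u)=|x^*+A^{-1}u|-|x^*|.$$
Then $S$ is $\nu$-Lipschitz, $S(0)=0$, and $\mathrm{RES}(x^k)=\|S(u^k)-u^k\|$. Both algorithms take the form
$$w^{k+1}=aw^k+\omega S(u^k),\qquad u^{k+1}=au^k+\omega w^{k+1}.\tag{4}$$
For Algorithm 2, take $w^k=A(y^k-x^*)$, so that $w^0=u^0$. For Algorithm 1, take $w^{k+1}=y^k-|x^*|$ and $w^0=S(u^0)$.

If $S(u)=tu$, then $u^k=P_k(t)u^0$, where
$$P_{k+1}=(2a+\omega^2t)P_k-a^2P_{k-1},\qquad P_0=1.\tag{5}$$
Here $P_1=1-\omega(1-t)$ for Algorithm 1 and $P_1=1-\omega^2(1-t)$ for Algorithm 2.

**Lemma 1.** *Let $\omega>0$ and $k\ge1$. For either algorithm, the following hold.*

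1. *$W_k(\nu,\omega)\ge|1-t|\,|P_k(t)|$ for every $t\in\mathbb C$ with $|t|=\nu$.*
2. *$P_k(t)=\prod_{j=1}^k(1-\mu_j(1-t))$ with real $\mu_j$. If $\omega\le1$, then $0<\mu_j\le1$ and $\sum_j\mu_j\le k\omega$.*
3. *If $\omega\ge1$, then $W_k(\nu,\omega)\ge(1+\nu)(\omega\nu)^k$, with equality for $\omega=1$.*

**Proof.** (1) Identify $\mathbb R^2$ with $\mathbb C$ and let $A^{-1}$ be multiplication by $t$. Fix $x^0-x^*\ne0$. Choose the entries of $x^*$ so large that $x^*+P_j(t)(x^0-x^*)$ is positive for all $j\le k$, and put $b=Ax^*-x^*$. By induction, $S(u^j)=tu^j$ for $j\le k$.

(2) By (5), $P_k$ is a multiple of the characteristic polynomial of a real symmetric tridiagonal matrix. Also $P_k(1)=1$, which gives the factorization. If $\omega\le1$, then (4) shows that the coefficients of $P_k$ are nonnegative. Its zeros are then nonpositive, so $0<\mu_j\le1$. The increments $\Delta_j=P_j'(1)-P_{j-1}'(1)$ satisfy $\Delta_1\le\omega$ and $\Delta_{j+1}=a^2\Delta_j+\omega^2$. Hence $\Delta_j\le\omega$, and $\sum\mu_j=P_k'(1)\le k\omega$.

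(3) Take $t=-\nu$ and $u^0=1$ in (4). Since $a\le0$, both $u^j$ and $w^j$ have sign $(-1)^j$ for $j\ge1$, and $|u^{j+1}|\ge\omega\nu|u^j|$ for $j\geq0$. Now apply part (1). For $\omega=1$, the reverse inequality follows from $\|u^k\|\le\nu^k\|u^0\|$. □

For $0<\omega\le1$, let $r$ be the larger root of $(r-a)^2=\omega^2\nu r$. This is the convergence factor in [6], and $a<r\le1$. Define
$$\alpha=\frac ar,\qquad \eta=\sqrt{\frac\nu r},\qquad \kappa=\frac{2\alpha}{1-\alpha^2},\qquad \chi=\frac{1-a\alpha}{\omega^2},\qquad v(\omega)=\frac{2\omega(1-\omega)}{(2-\omega)^3}.$$
The equation for $r$ gives
$$\omega\eta=1-\alpha,\qquad \omega\chi=1+a\eta=\eta+\alpha,\qquad 1-\nu=\chi(1-r),\qquad 1-\eta=\frac{a(1-\nu)}{r\omega\chi}.\tag{6}$$
In particular, $\sqrt\nu\le\eta\le1$.

Finally, put $\xi_\pm=(1\pm\nu)^2$ and, for $\Lambda\ge0$,
$$\psi(\Lambda)=\max_{\xi_-\le\xi\le\xi_+}\xi e^{-\Lambda(\xi-\xi_-)}.$$
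The maximizer is the point of $[\xi_-,\xi_+]$ nearest to $1/\Lambda$. It satisfies $\Lambda(\xi-\xi_-)\le1$, so
$$\psi(\Lambda)\ge e^{-1}\min\{\xi_+,1/\Lambda\}.\tag{7}$$

## 3. The Worst-Case Residual of the ASOR-like Iteration Method

Let $0<\omega<1$, and put $z^k=(u^k,w^k/\eta)$ and $d^k=z^{k+1}-z^k$. By (4) and (6), we have $z^{k+1}=F(z^k)$ with $F=rG$, where $G(z_1,z_2)=(z_1',z_2')$ is given by
$$z_2'=\alpha z_2+(1-\alpha)S(z_1)/\nu,\qquad z_1'=\alpha z_1+(1-\alpha)z_2'.$$
It also follows from (4) that
$$\omega\,(S(u^k)-u^k)=d_1^k+a\eta\,d_2^k.\tag{8}$$
For a pair $z=(z_1,z_2)$, define
$$z_+=z_1+\alpha z_2,\qquad z_-=z_2-z_1,\qquad \|z\|_\alpha^2=\|z_+\|^2+\|z_-\|^2.$$

**Theorem 1.** *Let $0<\nu\le1$ and $0<\omega<1$. Denote $\gamma=r\kappa/(1+\kappa)$ and $\beta=r/(1+\kappa)$. Then $F-\gamma I$ is $\beta$-Lipschitz in the norm $\|\cdot\|_\alpha$.*

**Proof.** Let $e=z-\tilde z$ and $e'=G(z)-G(\tilde z)$. There is a vector $f$ such that
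$$e_2'=\alpha e_2+(1-\alpha)f,\qquad e_1'=\alpha e_1+(1-\alpha)e_2',\qquad \|f\|\le\|e_1\|.\tag{9}$$
With $g=(1-\alpha)(f-e_1)$, these relations become
$$e_+'=e_++g,\qquad e_-'=\alpha^2e_-+\alpha g.\tag{10}$$
Since $(1+\alpha)e_1=e_+-\alpha e_-$, we have
$$(1-\alpha^2)(\|f\|^2-\|e_1\|^2)=2\langle e_+-\alpha e_-,g\rangle+\frac{1+\alpha}{1-\alpha}\|g\|^2.$$
Expanding by (10) and using $\kappa(1-\alpha^2)=2\alpha$, we obtain
$$\|e'\|_\alpha^2-\|e\|_\alpha^2+\kappa\|e'-e\|_\alpha^2=(1-\alpha^2)(\|f\|^2-\|e_1\|^2)-\frac{1-\alpha}{1+\alpha}\|\alpha g-(1-\alpha^2)e_-\|^2\le0.$$
This inequality is equivalent to $\|(1+\kappa)e'-\kappa e\|_\alpha\le\|e\|_\alpha$. Multiplying by $r/(1+\kappa)$ completes the proof. □

The next two lemmas let us pass between the two norms.

**Lemma 2.** *Every pair $e$ satisfies $\|e_1\|+\alpha\|e_2\|\le\|e\|_\alpha$. If (9) holds, then $\|e'\|_\alpha\le(1+\alpha)\max\{\|e_1\|,\|e_2\|\}$.*

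**Proof.** We use the identity $\|x+\alpha y\|^2+\alpha\|x-y\|^2=(1+\alpha)(\|x\|^2+\alpha\|y\|^2)$. Together with the Cauchy–Schwarz inequality, it gives the first claim. Under (9), we have $e_+'=e_2'+\alpha e_1$ and $e_-'=\alpha(e_2'-e_1)$. Hence $\|e'\|_\alpha^2\le(1+\alpha)(\|e_2'\|^2+\alpha\|e_1\|^2)$. The second claim follows because $\|e_2'\|\le\max\{\|e_1\|,\|e_2\|\}$. □

**Lemma 3.** *Let $e^j=r^{-j}(F^j(z)-F^j(\tilde z))$. Then*
$$\max\{\|e_1^j\|,\|e_2^j\|\}\le\frac{\|e_1^0\|+\alpha\|e_2^0\|}{1+\alpha}+\alpha^{2j}\|e_-^0\|.$$

**Proof.** Consecutive pairs $e^j,e^{j+1}$ satisfy (9). Their component norms are therefore bounded by the solution of the scalar recursion (9) with $f=e_1$, started at $(\|e_1^0\|,\|e_2^0\|)$. By (10) with $g=0$, that recursion preserves $e_+$ and multiplies $e_-$ by $\alpha^2$. Solving for its two components gives the bound. □

We now estimate the steps of $F$. Denote
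$$\tau=\frac\gamma{1-\gamma},\qquad \Gamma=\frac{\beta^2}{(1-\gamma)^2},\qquad \ell=\frac{\Gamma+\tau}{1+\tau},\qquad q_\pm=(1-\gamma\pm\beta)^2.$$
Then $\Gamma\le\ell\le1$, $\ell-\tau q_-=r^2$ and $\ell-\tau q_+=(\beta-\gamma)^2$.

**Lemma 4.** *For any orbit $(z^j)$ of $F$, put $E_j=\|z^j\|_\alpha^2$ and $D_j=\|d^j\|_\alpha^2$. Let $k\ge1$, $q\ge0$ and $s=\ell-\tau q$. If $\tau q\,(k+\max\{1,\tau\})\le\Gamma$, then $s\ge k\tau q$ and*
$$\Big(k\tau+\frac{s-k\tau q}{q_+}\Big)D_k\le s^{k+1}E_0.\tag{11}$$
*In addition, $r^{-2j}D_j$ is always nonincreasing, and*
$$r^{-2k}D_k\le\Big(q_-+\frac{r^2}{k\tau}\Big)E_0.\tag{12}$$

**Proof.** Theorem 1, applied to the pairs $(z^j,0)$ and $(z^{j+1},z^j)$, gives
$$Q_j:=\ell E_j-E_{j+1}-\tau D_j\ge0,\qquad R_j:=\ell D_j-D_{j+1}-\tau\|d^{j+1}-d^j\|_\alpha^2\ge0.$$
Put $B=\Gamma-\tau^2q=(1+\tau)s-\tau+\tau q$. The hypothesis implies $s>0$, $s\ge k\tau q$ and $B\ge k\tau q$. Comparing the coefficients of the six inner products of $z^j,z^{j+1},z^{j+2}$ verifies the identity
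$$\begin{aligned}\Gamma(E_{j+2}-2sE_{j+1}+s^2E_j)={}&\tau^2\|z^{j+2}-(1+s-q)z^{j+1}+sz^j\|_\alpha^2\\&+s\tau R_j-s\tau qQ_j-B(Q_{j+1}-sQ_j).\end{aligned}$$
Drop the first two terms on the right, multiply by $(j+1)s^{k-1-j}$, and sum over $0\le j<k$. This gives
$$\Gamma\big(s^{k+1}E_0-(k+1)sE_k+kE_{k+1}\big)\ge\sum_{j<k}s^{k-j}\big(B-(j+1)\tau q\big)Q_j-kBQ_k\ge-k\Gamma Q_k.$$
Since $E_{k+1}+Q_k=\ell E_k-\tau D_k$, it follows that
$$(s-k\tau q)E_k+k\tau D_k\le s^{k+1}E_0.$$
Theorem 1 also gives $D_k\le q_+E_k$, which proves (11).

The map $F$ is $r$-Lipschitz, so $\hat E_j=r^{-2j}E_j$ and $\hat D_j=r^{-2j}D_j$ are nonincreasing. The inequality $Q_j\ge0$ reads $\tau\hat D_j\le r^2(\hat E_j-\hat E_{j+1})+\tau q_-\hat E_j$. Summing over $j<k$ proves (12). □

The first consequence is a bound that does not deteriorate as $\nu\to1$.

**Theorem 2.** *Let $0<\nu\le1$, $2-\sqrt2\le\omega<1$ and $k\ge1$. Then $W_k^A(\nu,\omega)\le(e\,k\,v(\omega))^{-1/2}$. In particular, Algorithm 2 with $\omega=\sqrt3-1$ satisfies*
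$$\mathrm{RES}(x^k)\le\sqrt{\frac{3\sqrt3}{e\,k}}\;\|A(x^0-x^*)\|.$$

**Proof.** It suffices to take $\nu=1$. Then $r=\eta=\Gamma=\ell=1$, $\alpha=a$ and $\tau=\kappa\le1$. Taking $\tau q=1/(k+1)$ in (11) gives $D_k\le E_0/(ek\kappa)$. Moreover, $E_0=(1+a)^2\|u^0\|^2$, and (8) gives $\mathrm{RES}(x^k)^2\le D_k/\omega^2$. Finally, $\kappa\omega^2/(1+a)^2=v(\omega)$ and $v(\sqrt3-1)=1/(3\sqrt3)$. □

The following main estimate shows in particular that this constant is asymptotically sharp at $\nu=1$.

**Theorem 3.** *Fix $c_0\in(0,1)$. Uniformly for $\nu,\omega\in[c_0,1]$, as $k\to\infty$,*
$$W_k(\nu,\omega)=\big(1+O(k^{-1/3})\big)\,C\,r^k\sqrt{\psi(\Lambda)},\qquad \Lambda=\frac{k\,v(\omega)}{\nu^2},\tag{13}$$
*where*
$$C=\frac{\eta+\alpha}{1+\alpha}\ \text{ for Algorithm 1},\qquad C=\frac{\eta+\alpha}{\eta(1+\alpha)}\ \text{ for Algorithm 2}.$$
*The lower bound is realized by equations of order two.*

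**Proof.** Lemma 1 settles $\omega=1$, so let $\omega<1$. All implied constants depend only on $c_0$, and $X\approx Y$ means $X=(1+O(k^{-1/3}))Y$. By (6), the quantities $r,\eta,1-\alpha,\chi,\beta,C$ and $v(\omega)/a$ lie between two positive constants, and $\tau=O(1)$.

Put $\epsilon=a(1-\nu)$, so that $\epsilon^2=O(\Lambda\xi_-/k)$. By (6), each of $1-\eta$, $\alpha-a$ and $\kappa(1-r)$ is $O(\epsilon)$. Since $\tau=r\kappa/(1+\kappa(1-r))$ and $\sqrt\Gamma=r/(1+\kappa(1-r))$, we get
$$\lambda:=\frac{\tau}{r^2\chi^2}=\frac\Lambda k\,e^{O(\epsilon)},\qquad \Gamma=r^2e^{O(\epsilon)},\qquad \chi^2q_-=\xi_-,\qquad \chi^2q_+=\xi_+e^{O(a)}.\tag{14}$$

*Step 1: the first and last iterations.* Let $\|u^0\|=1$, $m=\lceil\sqrt k\,\rceil$ and $N=k-2m$. By (6), both starts satisfy $\|z_1^0\|+\alpha\|z_2^0\|\le(1+\alpha)C$. Lemmas 2 and 3, applied to $(z^0,0)$, give
$$\|z^m\|_\alpha\le r^m(1+\alpha)\big(C+O(\alpha^{2m-2})\big).$$
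Applied to $(z^{k-m+1},z^{k-m})$ and combined with (8), they give
$$\mathrm{RES}(x^k)\le\chi r^m\Big(\frac1{1+\alpha}+\alpha^{2m}\Big)\|d^{k-m}\|_\alpha.$$
For the upper bound in (13), it therefore suffices to prove that every orbit of $F$ satisfies
$$\chi^2r^{-2N}D_N\le\big(1+O(k^{-1/3})\big)\psi(\Lambda)E_0.\tag{15}$$

*Step 2: proof of (15).* If $\Lambda\xi_->k^{1/3}$, then $\psi(\Lambda)=\xi_-$. By (12) and (14), the left side of (15) is at most $(\xi_-+1/(N\lambda))E_0\approx\xi_-E_0$.

Now suppose $\Lambda\xi_-\le k^{1/3}$, so that $\epsilon=O(k^{-1/3})$. With the convention $1/0=\infty$, set
$$\Lambda_0=\min\{\Lambda,1/\xi_-\},\qquad \xi=\min\{\xi_+,1/\Lambda_0\},\qquad K=\lfloor N\Lambda_0/\Lambda\rfloor.$$
Then $\psi(\Lambda)=\xi e^{-\Lambda_0(\xi-\xi_-)}$. Since $\Lambda_0\ge k^{-1/3}\Lambda$, we have $1/K=O(k^{-2/3})$ and $K\lambda\approx\Lambda_0$. We apply (11) with $K$ steps and
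$$q=\min\Big\{q_+,\ \frac{\Gamma}{\tau(K+\max\{1,\tau\})}\Big\}.$$

We claim that $\chi^2q\approx\xi$. By (14), $\chi^2$ times the second entry is $\approx1/\Lambda_0$. If $a\le k^{-1/3}$, then also $\chi^2q_+\approx\xi_+$. If $a>k^{-1/3}$, then $1/\Lambda_0=O(k^{-1/3})$, so for large $k$ the minima defining $q$ and $\xi$ are both attained at their second entries. This proves the claim.

Both $\tau q$ and $\tau q_-$ are $O(1/K)$, so $s=r^2-\tau(q-q_-)\approx r^2$. The coefficient of $D_K$ in (11) equals $s/q$ if $q=q_+$, and otherwise it is at least $K\tau\approx s/q$. Moreover, $(s/r^2)^K\le\exp(-K\lambda(\chi^2q-\xi_-))$. Therefore
$$\chi^2r^{-2K}D_K\le\big(1+O(k^{-1/3})\big)\chi^2q\,e^{-K\lambda(\chi^2q-\xi_-)}E_0\approx\psi(\Lambda)E_0,$$
where the last step uses $\Lambda_0\xi_-\le\Lambda_0\xi\le1$. Since $K\le N$ and $r^{-2j}D_j$ is nonincreasing, (15) follows.

*Step 3: the lower bound.* Let $\xi$ be the maximizer in $\psi(\Lambda)$. Choose $t=\nu e^{i\theta}$ with $0\le\theta\le\pi$ such that
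$$\xi=|1-t|^2=\xi_-+2\nu(1-\cos\theta).$$
Since $\Lambda(\xi-\xi_-)\le1$, we have $a\theta^2=O(1/k)$. Put
$$\zeta=\frac a{\omega^2t},\qquad \zeta_0=\frac a{\omega^2\nu},\qquad \phi(\zeta)=\Big(\frac{1+\sqrt{1+4\zeta}}2\Big)^2.$$
Then $\zeta_0\in[0,c_0^{-3}]$ and $\zeta-\zeta_0=O(a\theta)=O(k^{-1/2})$. The function $L=\log\phi$ is analytic near this interval.

The number $\rho=\omega^2t\,\phi(\zeta)$ is a characteristic root of (5), and it equals $r$ when $\theta=0$. The other root is $\hat\alpha^2\rho$, where $\hat\alpha=a/\rho=\zeta/\phi(\zeta)=\alpha+O(k^{-1/2})$. Hence
$$P_k(t)=\rho^k\big(\hat C+(1-\hat C)\hat\alpha^{2k}\big).$$
The value of $P_1$ gives $\hat C=(1-a\hat\alpha)/(\omega(1+\hat\alpha))$ for Algorithm 1 and $\hat C=(1-a\hat\alpha)/(1-\hat\alpha^2)$ for Algorithm 2. By (6), $\hat C=C+O(k^{-1/2})$, so $|P_k(t)|\approx C|\rho|^k$.

Since $\zeta L'(\zeta)=1-(1+4\zeta)^{-1/2}$, a second-order Taylor expansion at $\zeta_0$ yields
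$$\log\frac{|\rho|}r=\operatorname{Re}\big(L(\zeta)-L(\zeta_0)\big)=-\frac{2\zeta_0(1-\cos\theta)}{(1+4\zeta_0)^{3/2}}+O(a^2\theta^4+a^3\theta^3).$$
The remainder is $O(k^{-3/2})$, and $2\zeta_0(1+4\zeta_0)^{-3/2}=(1+O(\epsilon))v(\omega)/\nu$. If $\theta\ne0$, then $\Lambda\xi_-<1$, so $\epsilon=O(k^{-1/2})$. In all cases,
$$|\rho|^{2k}\approx r^{2k}e^{-\Lambda(\xi-\xi_-)}.$$
Lemma 1(1) now gives the lower bound in (13). This completes the proof. □

**Remark 1.** In the range of Theorem 3,
$$W_k^A/W_k^S=(1+O(k^{-1/3}))\sqrt{r/\nu}.$$
Thus, for fixed $\nu<1$ and $\omega<1$, the worst case of the alternative method is asymptotically larger by a constant factor.

**Remark 2.** If $\nu\le1/\sqrt2$, Theorem 3 remains true when (2) is restricted to $x^0=0$. Indeed, take $x^*=1+i$ in Lemma 1(1). The number $1-P_j(t)$ is a nonnegative combination of the numbers $1-t^l$, $l\geq1$, whose arguments are at most $\arcsin\nu\le\pi/4$ in modulus. Hence all iterates $(1-P_j(t))x^*$ are nonnegative.

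## 4. Optimal Parameter for the ASOR-like Iteration Method

We first consider a fixed number of steps.

**Theorem 4.** *Let $0<\nu\le1$ and $k\ge1$. The function $W_k^A(\nu,\cdot)$ attains its minimum over $\omega>0$, every minimizer lies in $(0,1)$, and*
$$\sqrt{1-\nu^2}\;\nu^k\le\min_{\omega>0}W_k^A(\nu,\omega)<W_k^A(\nu,1)=(1+\nu)\nu^k.$$

**Proof.** Choose $|t|=\nu$ with $\operatorname{Re}t=\nu^2$. Then $|1-t|^2=1-\nu^2$, and every real $\mu$ satisfies
$$|1-\mu(1-t)|^2=\nu^2+(1-\nu^2)(1-\mu)^2\ge\nu^2.$$
Lemma 1 gives the lower bound.

Now let $a\downarrow0$ with $k$ and $\nu$ fixed. Then $\tau\to0$, so $q=q_+$ is admissible in (11), and
$$\|d^k\|_\alpha\le(1+\beta-\gamma)\,|\beta-\gamma|^k\,\|z^0\|_\alpha.$$
Up to terms $O(a^2)$, we have $\alpha=a/\nu$, $r=\nu+2a(1-\nu)$ and $\beta-\gamma=\nu-2a(1+\nu)$. Also $\|z^0\|_\alpha=(1+\alpha+O(a^2))\|u^0\|$. By (8) and the Cauchy–Schwarz inequality,
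$$\mathrm{RES}(x^k)=\frac{\|(1+a\eta)d_+^k+(a\eta-\alpha)d_-^k\|}{\omega(1+\alpha)}\le\big(1+2a-\alpha+O(a^2)\big)\|d^k\|_\alpha.$$
Multiplying these estimates gives
$$W_k^A(\nu,1-a)\le(1+\nu)\big(\nu-2a(1+\nu)\big)^k+O(a^2),$$
which is below $(1+\nu)\nu^k$ for small $a>0$.

As a supremum of continuous functions, $W_k^A(\nu,\cdot)$ is lower semicontinuous, so it has a minimum on $[0,1]$. Its value at $\omega=0$ is $1+\nu$, and Lemma 1(3) excludes $\omega\ge1$. □

To locate the optimum, use the variable $p=\omega/(2-\omega)$, for which $v(\omega)=p(1-p^2)/2$. For $h\ge0$ let
$$f_h(p)=\frac{2e^{h(1-p)-1}}{p(1-p^2)},\qquad 0<p<1.$$
This function is strictly log-convex and tends to infinity at both endpoints. Its unique minimizer $p^*$ solves $3p^2-1=hp(1-p^2)$ and depends continuously on $h$. Thus $\omega^*=2p^*/(1+p^*)$ is the unique root of (3) in $(0,1)$, and $\omega^*\ge\sqrt3-1$.

**Theorem 5.** *Let $\nu=\nu_k\in(0,1]$ be any sequence bounded away from zero. Denote*
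$$h=k(\nu^{-2}-1),\qquad \Theta_k=\nu^{k+1}\sqrt{f_h(p^*)/k}.$$
*For either algorithm, $\inf_{\omega>0}W_k(\nu,\omega)\sim\Theta_k$ as $k\to\infty$. For any sequence $\omega_k>0$,*
$$W_k(\nu,\omega_k)\sim\Theta_k\quad\Longleftrightarrow\quad\frac{1-\omega_k}{1-\omega^*}\to1.$$
*In particular:*

1. *If $k(1-\nu)\to0$, then $\omega^*\to\sqrt3-1$ and $\Theta_k^2\sim3\sqrt3/(ek)$.*
2. *If $k(1-\nu)\to\infty$, then $1-\omega^*\sim\dfrac{\nu^2}{2k(1-\nu^2)}$ and $\Theta_k\sim\sqrt{1-\nu^2}\,\nu^k$.*

**Proof.** The equation for $p^*$ shows that $p^*\to1/\sqrt3$ as $h\to0$ and $h(1-p^*)\to1$ as $h\to\infty$. This gives the two special cases.

Passing to subsequences, assume that $h\to\bar h\in[0,\infty]$ and $(1-\omega_k)/(1-\omega^*)\to\sigma\in[-\infty,\infty]$. It suffices to show, along a further subsequence, that
$$W_k/\Theta_k\to1\ \text{ if }\sigma=1,\qquad \liminf W_k/\Theta_k>1\ \text{ if }\sigma\ne1.\tag{16}$$

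*Reduction to $1/48\le\omega_k\le1$.* By Lemma 1(3), the case $\omega_k>1$ follows from the case $\omega_k=1$. Suppose $\omega_k\le\omega_0:=1/48$ and $k\ge48$; then $\sigma\ne1$. Choose $|t|=\nu$ with $|1-t|^2=\xi_-+\nu^2/(2k\omega_0)$. For $0<\mu\le1$,
$$|1-\mu(1-t)|^2=(1-\mu+\mu\nu)^2-\frac{\mu(1-\mu)\nu^2}{2k\omega_0}\ge\nu^{2\mu}\Big(1-\frac\mu{2k\omega_0}\Big).$$
Lemma 1 therefore gives $W_k^2\ge\nu^{2k\omega_0+2}/(4k\omega_0)$. On the other hand,
$$f_h(p^*)\le f_h\big(1-1/(2+h)\big)\le3(2+h),\qquad \nu^{-2k(1-\omega_0)}\ge\nu^{-k}\ge1+h/2.$$
Hence $W_k^2/\Theta_k^2\ge1/(24\omega_0)=2$. In the remaining range, Theorem 3 applies.

*The case $\bar h<\infty$.* Assume $\omega_k/(2-\omega_k)\to p\in(0,1]$. Here $\nu\to1$, and (6) gives $C\to1$, $\chi\to1/p$ and $(r/\nu)^{2k}\to e^{\bar h(1-p)}$. If $p<1$, then $\Lambda\to\infty$ and $\Lambda\xi_-\to0$, so $\psi(\Lambda)\sim1/(e\Lambda)$. Consequently,
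$$k\,\nu^{-2k-2}\,W_k^2\to f_{\bar h}(p).$$
If $p=1$, the same expression tends to infinity by (7). The uniqueness of the minimizer of $f_{\bar h}$ proves (16).

*The case $\bar h=\infty$.* Put $\delta=1-\nu^2$ and $\sigma_k=2ha$. Then $\sigma_k\to\sigma$, $\Theta_k^2\sim\delta\nu^{2k}$, and
$$\Lambda\delta=hv(\omega_k)\le\sigma_k,\qquad (r/\nu)^{2k}=\eta^{-4k},\qquad 4k(1-\eta)=\frac{2\nu^2\sigma_k}{(1+\nu)r\omega_k\chi}.$$
If $\sigma=\infty$, then $(r/\nu)^{2k}\ge e^{c\sigma_k}$ for a constant $c>0$, while (7) gives $\psi(\Lambda)\ge\delta/(e\sigma_k)$ for large $k$. Hence $W_k/\Theta_k\to\infty$.

If $\sigma<\infty$, then $a\to0$, $C\to1$ and $\Lambda\delta\to\sigma$. With $\varrho=(1-\nu)/(1+\nu)$, we have $(r/\nu)^{2k}\sim e^{\sigma(1-\varrho)}$. Substituting $\xi=\delta x$ in $\psi$ gives
$$\frac{W_k^2}{\Theta_k^2}\sim e^{\sigma}\max_{\varrho\le x\le1/\varrho}xe^{-\Lambda\delta x}.$$
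If $\sigma=1$, the maximum lies between $e^{-\Lambda\delta}$ and $1/(e\Lambda\delta)$, so the ratio tends to one. If $\sigma\ne1$, the function $xe^{\sigma(1-x)}$ equals one at $x=1$ and has nonzero derivative there. Since $\nu$ is bounded away from zero, the interval $[\varrho,1/\varrho]$ contains a fixed neighbourhood of $1$. The lower limit therefore exceeds one, which proves (16). □

**Remark 3.** The lower bound in Theorem 4 also holds when Algorithm 2 uses any prescribed sequence $\omega_j\in(0,1]$. In that case
$$P_{j+1}=P_j+\frac{\omega_j(1-\omega_j)(1-\omega_{j-1})}{\omega_{j-1}}(P_j-P_{j-1})-\omega_j^2(1-t)P_j,$$
so $P_k$ still has real zeros. In case (2) of Theorem 5, no such sequence improves asymptotically on the constant parameter $\omega^*$.

**Remark 4.** The normalization in (2) matters. Suppose one compares the error with the initial error, or the residual with the initial residual. Then $\omega=1$ gives the factor $\nu^k$, and the examples $t=\pm\nu$ show that no other $\omega$ does better. Our results are therefore consistent with [6].

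## 5. Numerical Illustrations

The values below are evaluations of the preceding formulas or are quoted from [3]. No new computer experiments are reported.

**Table 1.** The parameter $\omega^*$ and the corresponding value of $h=k(\nu^{-2}-1)$ in (3).

| $h$ | 0 | 0.208 | 0.900 | 3.73 | 8.87 | 49.0 |
|---|---|---|---|---|---|---|
| $\omega^*$ | 0.732 | 0.75 | 0.80 | 0.90 | 0.95 | 0.99 |

**Example 1.** For $\nu=0.999$ and $k=500$, the Picard iteration has $W_k\approx1.21$. Theorem 2 gives $W_k^A<0.062$ for $\omega=\sqrt3-1$.

**Example 2.** For $\nu=0.99$ and $k\to\infty$, the parameter $\omega^*$ reduces the worst-case residual of the Picard iteration by the factor $\sqrt{199}\approx14.1$. This is worth about 263 Picard steps.

**Example 3.** In Table 1 of [3], the two methods take equally many steps for $(\nu,\omega)=(0.6119,0.7)$ and for $(0.6153,0.699)$. The reported residuals of Algorithm 2 are larger by the factors $1.14$ and $1.19$. These are individual instances, but both ratios are near the limiting worst-case ratio $\sqrt{r/\nu}\approx1.13$ of Remark 1.

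## 6. Conclusions

We have determined the asymptotic worst-case residual (2) of the under-relaxed SOR-like and ASOR-like methods, including the boundary case $\nu=1$. For $\nu$ bounded away from zero, the asymptotically optimal parameter depends only on $k(\nu^{-2}-1)$ and ranges from $\sqrt3-1$ towards $1$. The exact value of $W_k$ for finite $k$ and $\omega<1$ is not determined here. Neither is the sharp constant for the zero starting vector when $\nu>1/\sqrt2$.
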